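# An Approximation Scheme for Circulating a Given Fleet on a Regular Railway Line with Bounded Train Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

A passenger operator has to circulate its train units so as to balance seat shortages, carriage kilometers and shunting. Units are coupled at the front of a train and uncoupled at the rear, so their *order* matters. For a single line with a cyclic timetable, the known polynomial algorithm requires fixed numbers of trains and stations. We give a deterministic polynomial-time approximation scheme in which the numbers of trains, stations and trips are all arbitrary. The unit types and the maximum train length are fixed. For $n$ stops with arbitrary costs in $[0,1]$, the error is at most $\varepsilon n$, and the fleet, the train length and the order of the units are respected exactly. Cancelling a trip, and both coupling and uncoupling at one stop, are allowed at a cost. The line must be *regular*: running times are comparable and not much shorter than the cycle time, the fleet is at most proportional to the number of trains, each train makes a round trip, and few stations reverse the trains. For networks of lines no such scheme exists unless P = NP.

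## 1 Introduction

The demand for seats varies along a railway line and over the day. Operators follow it by moving train units between the trains and the sidings of the stations. Each such decision affects the later trips of the same train, since only its rear units can be removed. It also affects the other trains, which draw on the same sidings.

Alfieri, Groot, Kroon and Schrijver [2] modelled this as an *ordered* multi-commodity flow problem. They gave an algorithm that is polynomial if the numbers of trains, stations and unit types and the train length are all fixed. As a next goal they named the *operational* problem: circulate a given fleet so as to balance service, efficiency and the number of shunting movements.

This paper shows that the operational problem on a single line can be solved to any fixed accuracy in polynomial time, however many trains and stations there are. If costs depend on the types only through a few attributes such as seat capacity, in a Lipschitz manner, then the number of types is arbitrary too. Of the four parameters fixed in [2], only the train length then remains. We assume a regular line, in the sense of Section 4.1. We also assume that cancellations and combined coupling and uncoupling are priced rather than forbidden.

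The main obstacle is that units are conserved. If the time-space diagram is cut into small pieces that are solved separately, then their surpluses and deficits accumulate. We show instead that some near-optimal circulation can be described by $O(\log n)$ bits along the boundary of every square of a recursive dissection of the diagram. Dynamic programming then finds such a circulation.

Section 2 introduces the problem and Section 3 reviews earlier work. Section 4 contains the model and the results. The algorithm is given in Section 5, and the structure theorem behind it is proved in Section 6. Section 7 concludes.

## 2 Problem description

### 2.1 Train units and shunting

As in [2], a *composition* is a word that lists the types of the units of a train, with the front on the right. Thus "344" can become "44" by uncoupling, while "434" cannot.

At a station, a train may leave a rear part behind and take new units at its front. The new units must be in the station before the train arrives. Hence a train cannot reorder itself by uncoupling and recoupling its own units.

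### 2.2 Costs

Each possible action at each stop has its own cost. This cost may include the shunting work, and the seat shortage and carriage kilometers of the next trip. No convexity or monotonicity is assumed, and costs may differ from cycle to cycle.

Our model is more permissive than the case study in [2] in two respects. First, a composition may be empty, which means that the trip is cancelled. Second, every station permits coupling, uncoupling, or both at once. Local prohibitions are expressed through the costs. The size of the fleet, the availability of units, the train length and the front-and-rear rule are hard constraints.

## 3 Related literature

Schrijver [12] minimizes a fleet of two types on one line, without regard to order. Alfieri et al. [2] add the order by means of transition graphs. They prove NP-hardness when the numbers of trains and types are unbounded, and they give the polynomial algorithm mentioned above. We use their state network for the smallest squares of our dissection.

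Peeters and Kroon [11] solve the operational problem by branch-and-price. Fioole et al. [6] extend the model to trains that split and combine; see also Maróti [10]. Grimm et al. [7] compare the Linear Programming bounds of two models, observe small gaps in practice, and prove strong NP-hardness in a network setting with one type. These exact methods have no polynomial bound on their running time.

Ahmed et al. [1] study the exact complexity of single-commodity flows with concave costs in a grid. Bodlaender et al. [4] study integer multi-commodity flows in terms of parameters such as treewidth and vertex cover number. These parameters are unbounded in our time-space graphs.

Several of our tools are borrowed. Combining a quadtree, a structure theorem and dynamic programming is due to Arora [3]. The encoding of Lipschitz functions by rounded increments goes back to Kolmogorov and Tikhomirov [9]. Crowded parts of the line are handled by a Vitali covering argument (see Stein [14]). The rounding in Section 5.2 is a standard form of chairman assignment (see Tijdeman [15]).

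To our knowledge, no approximation scheme was known for rolling stock circulation with unbounded numbers of trains and stations. The new ingredient is Theorem 3, which simplifies an ordered, capacitated flow of several commodities at all scales simultaneously.

## 4 Model formulation

### 4.1 Definitions and notation

Let $J$ be the set of types. Let $K$ be the set of words over $J$ that fit within the maximum train length, which is the same on the whole line. The set $K$ contains the empty word and every single unit. Let $L$ be the largest number of units in a word of $K$, and let $g(k)\in\mathbb Z^J$ count the units of each type in $k$. Inequalities and estimates for vectors hold per coordinate. A number added to a vector is added to each coordinate.

Time is measured in cycles of the timetable, and distance in running time. The stations lie at $0=x_0<\dots<x_S=\Lambda$. There are $N=2\Lambda$ trains, which move up and down at unit speed. One train leaves position 0 at each integer time. A *stop* is a visit of a train to a station, a *trip* joins two consecutive stops, and a *run* is a journey from one end of the line to the other. The planning period $[0,T)$, with $T$ an integer, contains $n=2ST$ stops. They take place in chronological order, with ties broken in a fixed way.

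A *move* is a triple $(u,w,v)$ of words with $uw,wv\in K$. The train arrives as $uw$ and leaves as $wv$. The stock of the station must contain $g(v)$ before the move, and it changes by $g(u)-g(v)$. At a *reversing* station the outgoing word is mirrored. Both ends of the line are reversing stations. Every move at every stop has a given rational cost in $[0,1]$.

A *circulation* for the fleet $y\in\mathbb Z_+^J$ consists of initial stocks and compositions, using at most $y$ units in total, and a feasible move at each stop. The minimum total cost is denoted by OPT. An instance is *$R$-regular* if:

- (R1) the running times $x_i-x_{i-1}$ are at least $1/R$ and within a factor $R$ of each other;
- (R2) the fleet has at most $RN$ units;
- (R3) $T\ge N$;
- (R4) there are at most $R$ reversing stations.

### 4.2 Main result

**Theorem 1.** *Fix $K$, $R$ and $\varepsilon>0$. For every $R$-regular instance, a circulation of cost at most $\mathrm{OPT}+\varepsilon n$ can be found in deterministic polynomial time.*

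If all costs are at least a fixed positive constant, then $\mathrm{OPT}=\Omega(n)$, and Theorem 1 gives a $(1+\varepsilon)$-approximation.

**Corollary 1.** *Let unit lengths be positive integers and let the maximum train length be fixed. Suppose that each type has a fixed number of attributes in $[0,1]$. Suppose also that replacing a unit by one of equal length, whose attributes differ by at most $\eta$, changes the cost of a move by at most $R\eta$. Then Theorem 1 holds with the number of types as part of the input.*

**Proof.** Divide the attribute cube into boxes of side $\varepsilon$. Merge types of equal length in the same box, using the costs of one representative. A bounded number of types remains. Circulations of the two instances correspond to each other by following individual units, and their costs differ by $O(\varepsilon)$ per stop. □

The next corollary concerns the choice of the fleet, which is the problem solved in [2].

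**Corollary 2.** *Fix $K$, $R$ and $\varepsilon$, and assume (R1), (R3) and (R4). Let each type have a price, and let each stop have a list of permitted moves, expressing seat demand and local rules. Suppose that some fleet of at most $RN$ units can be circulated with permitted moves only. Then one can find in polynomial time a fleet that costs no more than the cheapest such fleet, and a circulation for it in which all but $\varepsilon n$ moves are permitted.*

**Proof.** Give permitted moves cost 0 and other moves cost 1. Apply Theorem 1 to each of the polynomially many fleets. Return the cheapest one whose circulation costs at most $\varepsilon n$. □

### 4.3 Computational complexity

The following result shows that Theorem 1 can neither be made exact nor be extended to all networks, unless P = NP. In a *network*, several lines may share stations and their stocks.

**Theorem 2.** *Let there be two types, "3" and "4", and let $K$ contain all words of at most three units.*

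*(a) Deciding whether $\mathrm{OPT}=0$ is NP-hard for 4-regular instances.*

*(b) For some $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}>\varepsilon n$ in networks whose lines have one train and seven stations each.*

**Proof.** Take a 3SAT formula with three distinct variables per clause and five occurrences per variable. For some $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a fraction $\delta$ of the clauses [5].

Each variable gets a train with a core "34" or "43", whose initial orientation is its truth value. A train *borrows* a unit by coupling a "3". After the next reversal this unit is at the rear and can be uncoupled. Each truth value will prescribe a sequence of moves, and the two sequences have different compositions on every trip. Prescribed moves cost 0, and all other moves cost 1.

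(a) There are two stations, and the fleet consists of the cores and two spare units "3". Each clause takes three round trips. In the first, each train whose literal in the clause is false carries a borrowed unit from position 0 to the far end. In the second it carries one back, and in the third it borrows nothing. Cost 0 is possible exactly when no clause has three false literals.

(b) Each variable has its own line, with two private ends and the stations of its five clauses in between. All lines run synchronously. The fleet consists of the cores and two units "3" per clause. Color the clauses with 13 colors so that clauses sharing a variable get different colors, and allot two round trips to each color. In the first, two designated trains of each clause of that color borrow at its station. In the second, the trains with a false literal do so. Units are borrowed on the way up and returned on the way down.

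A satisfying assignment gives cost 0. Conversely, in a circulation of cost $z$ at most $z$ trains deviate, and they visit at most $5z$ clause stations. Every other clause station needs two units "3", and three if its clause is violated. By counting these units, at most $11z$ of the latter clauses are violated. Thus some assignment violates at most $16z$ clauses. Since $n$ is proportional to the number of clauses, the claim follows. □

## 5 Solution approach

The algorithm has four steps.

1. Discard the types of which there are very few units.
2. If the stations are far apart, round a Linear Program.
3. Otherwise, if the line has length $O(\log n)$, solve the instance exactly.
4. Otherwise, apply dynamic programming to a dissection of the time-space diagram.

From now on, constants in $O(\cdot)$ depend only on $K$ and $R$, while constants in $O_\varepsilon(\cdot)$ may also depend on $\varepsilon$. It suffices to obtain cost $\mathrm{OPT}+O(\varepsilon n)$. We assume that $1/\varepsilon\ge8$ is a power of two.

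### 5.1 Preprocessing

Let $\omega=\Lambda/S$ be the average running time, so that $n=2\Lambda T/\omega$. Deleting a unit from a circulation leaves a circulation. By (R1) and (R3), this changes $O(T/\omega)=O(n/\Lambda)$ moves. At a cost of $O(\varepsilon n)$ we may therefore discard all types with fewer than $\varepsilon\Lambda$ units, and assume

$$y\ge\varepsilon\Lambda. \tag{1}$$

We also extend $T$ to a multiple of $\Lambda$ by adding stops of cost 0. This at most doubles $n$.

### 5.2 Stations that are far apart

**Lemma 1.** *There is a constant $\omega_0=O_\varepsilon(1)$ such that, if $\omega\ge\omega_0$, a circulation of cost $\mathrm{OPT}+O(\varepsilon n)$ can be found in polynomial time.*

**Proof.** Call every $(1/\varepsilon)$-th stop of each train a *break*. At a break we exchange the whole composition. The breaks divide the day of each train into *pieces*. An *option* for a piece specifies its first composition and its moves between the breaks.

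Consider the Linear Program that chooses initial stocks and a convex combination of options for each piece. It uses at most $y$ units, keeps all stocks nonnegative after every stop, and minimizes the cost outside the breaks. Its value is at most OPT. Multiply an optimal solution by $1-\varepsilon$, and put the remaining weight on the empty options. This costs at most $\varepsilon n$. By (1), it frees at least $\varepsilon^2\omega S$ units of each type.

Put two pieces in the same class if they are translates in time and have the same kinds of ends. Within a class, order the pieces by time. Choose one option per piece such that, for each option and each prefix of the order, the number of uses is the fractional number rounded up or down. These constraints form two laminar families, so their matrix is totally unimodular [13, Section 41.4]. Hence the choice can be made in polynomial time without increasing the cost.

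At any moment, the pieces of a class that have passed their $i$-th stop form a prefix. Each station is visited by $O_\varepsilon(1)$ classes, each with $O_\varepsilon(1)$ options. So rounding changes every stock by $O_\varepsilon(1)$, and the total of the initial compositions by $O_\varepsilon(S)$. For large $\omega_0$, the freed units suffice to keep all stocks integral and at least $L$. Then all moves are feasible. The breaks cost at most $\varepsilon n$. □

We now assume $\omega<\omega_0$. In this case a constant reserve at every station may exceed the whole fleet, and a different method is needed.

### 5.3 The dissection

Let $\gamma=\varepsilon^L/2$. Let $\kappa$ be a power of two such that $\varepsilon^2\kappa$ and $\gamma\kappa$ exceed a large constant depending on $K$ and $R$. Put

$$D=\kappa/\varepsilon^2,\qquad M=\kappa D/\varepsilon .$$

Let $m$ be the least power of two with $m\ge (M/\varepsilon)\log_2 n$. Finally, let $s_0=C\log_2 n$, where the large constant $C$ is chosen last. In particular, $s_0$ exceeds $\kappa$, $\omega/\varepsilon$ and every running time.

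If $\Lambda<M\kappa s_0$, then there are $O_\varepsilon(\log n)$ trains, stations and units. The system has $2^{O_\varepsilon(\log n)}$ states between two stops. As in [2], a shortest path through these states is an optimal circulation.

Otherwise, write $\Lambda=A\sigma$ with $\sigma=\kappa s$, where $s_0\le s<2s_0$ and $A\ge M$ is a power of two. *Slot* $i$ is the time interval $[is,(i+1)s)$. For $0\le a\le A$, the *portal* $p_a$ is a station nearest to position $a\sigma$.

A *segment* $G$ of level $h$ runs from $p_a$ to $p_{a+2^h}$, where $2^h$ divides $a$. Its nominal length is $|G|=2^h\sigma$, which differs from its true length by at most $s$. The segments form a binary tree, whose root is the whole line. Segments of level 0 are *basic*, and basic segment $a$ runs from $p_a$ to $p_{a+1}$.

A *block* consists of a segment $G$ with $|G|\ge M\sigma$ and an interval $[\theta,\theta+|G|)\subseteq[0,T)$, where $\theta$ is a multiple of $|G|$. It contains the stops made during this interval at the stations of $G$. The right end of $G$ is excluded, unless it is the end of the line. Each block with $|G|>M\sigma$ is divided into four blocks.

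The *trace* of a circulation on a block gives the initial and final stocks of its stations, and the compositions of all trips with exactly one end in the block.

**Theorem 3.** *Under the above assumptions, one can compute in polynomial time a list of traces for each block with the following property. Some circulation of cost $\mathrm{OPT}+O(\varepsilon n)$ has all its traces in the lists, and never parks more than $2D\sigma$ units strictly inside a basic segment.*

**Proof of Theorem 1.** Consider a smallest block and a listed trace. The block has $O_\varepsilon(\log n)$ stations and $O_\varepsilon(\log n)$ trips under way at any moment. Allow at most $2MD\sigma=O_\varepsilon(\log n)$ parked units outside its portals. It has at most $M+1$ portals, each with polynomially many possible stocks. The number of states is therefore polynomial, and a shortest path gives the cheapest such way to realize the trace.

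For a larger block and a listed trace, minimize over all listed traces of its four parts that agree with each other and with the given trace. Finally, join the $T/\Lambda$ largest blocks by a shortest path, starting from a state with at most $y$ units. Every consistent choice is a circulation, and the circulation of Theorem 3 is one of the choices. □

## 6 Proof of the structure theorem

We first delete a few units from an optimal circulation, which creates spare units and spare room in the trains. For every segment we then build a simple schedule that only carries units across it. These schedules are blended, with the coarser ones used near the boundaries of the larger blocks. Finally, the original moves are restored at almost all stops. None of this has to be carried out by the algorithm.

### 6.1 Itineraries and thinning

Take an optimal circulation, add idle units until it has exactly $y$ units, and follow the individual units. Extend it to all times: the initial compositions are coupled at the preceding stops, the final ones are uncoupled at the next stops, and otherwise the trains are empty. All units are then parked outside $[-s,T+s]$.

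Let $G$ be a segment with ends $p<p'$. An *excursion* of a unit is a maximal time interval during which it lies strictly between $p$ and $p'$. It is a *crossing* if the unit enters at one end and leaves at the other.

We give each unit two *itineraries* for $G$. In both, it only waits at the ends or travels directly between them. It starts at $p'$ if its first position outside $(p,p')$ is on that side, and at $p$ otherwise. It makes one journey per crossing. The *eager* itinerary uses the run on which the unit entered, and the *lazy* itinerary uses the run on which it left. Either journey takes place during the crossing. Hence:

(2) A unit that is at or left of $p$ in the circulation is at $p$ in both itineraries. A unit at or right of $p'$ is at $p'$.

The eager load of a run is part of its composition on its first trip in $G$. The lazy load is part of its composition on the last trip. So both loads fit in a train, in any order.

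**Lemma 2.** *One can delete at least $\varepsilon y_j/2$ units of each type $j$, at a cost of $O(\varepsilon n)$, so that the following holds. For every segment, direction, slot and kind of itinerary, at least $\gamma s$ of the runs entering the segment in that slot have an empty load.*

**Proof.** Delete each unit independently with probability $\varepsilon$. A move involves at most $2L$ units. So with probability at least $1/2$, at most $4L\varepsilon n$ moves change.

Two journeys of a unit in the same direction are more than $s$ apart in time. Hence the runs of one slot, of which there are at least $s-1$, have disjoint loads. They become empty independently, each with probability at least $2\gamma$. By Hoeffding's inequality [8], fewer than $\gamma s$ become empty with probability $\exp(-\Omega(\gamma^2s))$.

Only $O(n^2)$ pairs of a segment and a slot have any load. Also $y\ge\varepsilon s$ by (1), so the same inequality controls the numbers of deleted units. For large $C$, all requirements hold together with positive probability. □

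Put $b=2\lfloor\varepsilon^2\sigma/12\rfloor$. By (1), at least $(2A+1)b$ units of each type have been deleted. Add idle units at position $\Lambda$ until exactly $y'=y-(2A+1)b$ remain. We call the result the *reference circulation*. From now on, itineraries refer to it.

Put $Y=y'+Ab$. Let $B_a(t)$ be the vector of reference units at or left of $p_a$ at time $t$, plus $ab$. Thus $B_0\ge0$ and $B_A=Y$. Let $\mu_G(t)$ be the number of reference units strictly inside $G$. Both $B_a$ and $\mu_G$ change by $O(1)$ per cycle.

Let $P$ be the convex hull of $g(K)$. A nonnegative vector below a point of $P$ lies in $P$, and the all-ones vector lies in $|J|P$. By Lemma 2, the total eager or lazy load of one slot in one direction lies in $(1-\gamma/2)sP$.

### 6.2 Local schedules and plans

A *local schedule* for basic segment $a$ gives the compositions on its trips, and feasible stocks and moves at its inner stations. It also has two integer *accounts* $\ell_a(t)$ and $r_a(t)$, for its left and right end. An account increases by the units that arrive at that end, and decreases by those that leave from it. The two accounts and the units inside the segment add up to $Y$.

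Given local schedules for all basic segments, put $r_{-1}=\ell_A=Y$. Give portal $p_a$ the stock $b+r_{a-1}+\ell_a-Y$, and let every train exchange its whole composition at every portal. The total number of units is $Y+(A+1)b=y$. Since $b\ge\varepsilon^2\kappa s/7$ and $\varepsilon^2\kappa$ is large, all portal stocks are at least $L$ provided that

$$r_{a-1}(t)+\ell_a(t)\ge Y-O(s)\qquad\text{for all } a \text{ and } t. \tag{3}$$

So local schedules that satisfy (3) form a circulation.

A *through run* does no shunting at inner stations. When only through runs are under way, we call the left account plus the downward load under way the *balance*. It decreases with every upward departure and increases with every downward departure.

A *plan* is a sequence $H:\mathbb Z\to\mathbb R^J$, to be thought of as the intended balance at the times $is$. Write $\Delta H(i)=H(i+1)-H(i)$, and let $z^+$ and $z^-$ be the positive and negative parts of a vector $z$. The plan is *admissible* if $(\Delta H(i))^\pm\in(1-\gamma/4)sP$ for all $i$. Define

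$$\ell[H](i)=H(i)-\sum_{i'=i-\kappa}^{i-1}(\Delta H(i'))^+,\qquad r[H](i)=Y-H(i)-\sum_{i'=i-\kappa}^{i-1}(\Delta H(i'))^- .$$

Both expressions are concave in $H$.

**Lemma 3.** *An admissible plan $H$ has a* realization*: a local schedule with only through runs, empty inner stations, and balance $\lfloor H(i)\rfloor$ at time $is$. The compositions dispatched in slot $i$ can be computed in polynomial time from $\Delta\lfloor H\rfloor(i)$. During slot $i$, the accounts are $\ell[H](i)+O(s)$ and $r[H](i)+O(s)$.*

**Proof.** In slot $i$ we send $(\Delta\lfloor H\rfloor(i))^-$ up and $(\Delta\lfloor H\rfloor(i))^+$ down. Each of these vectors is at most $1+\sum_k\nu_kg(k)$, for some $\nu\ge0$ with $\sum_k\nu_k\le(1-\gamma/4)s$. Take $\lceil\nu_k\rceil$ trains with composition $k$ and one single unit of each type, and remove the surplus. This needs at most $(1-\gamma/4)s+2|K|\le s-1$ runs.

To make the choice canonical, enumerate the multiplicities of the compositions, take the first feasible vector, and dispatch the compositions in a fixed order. Rounding affects the accounts by $O(\kappa)=O(s)$. The time within the slot and the deviation of the running time from $\sigma$ affect them by $O(s)$. □

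Next we define plans for a segment $G$ of level $h$ from $p_{a_0}$ to $p_{a_1}$. Let $U(i)$ count the upward lazy journeys that start before time $is$. Let $V(i)$ be the sum of the corresponding downward count, the units that start at $p_{a_0}$, and $b(a_0+2^{h-1})$.

Call the multiples of $2^h$ the *nodes* of $G$. At the nodes, round $U$ and $V$ down to multiples of $2^hs/\kappa$, and interpolate linearly. The resulting sequences $\bar U$ and $\bar V$ are nondecreasing, and they differ from $U$ and $V$ by $O(2^hs)$. For basic segment $a=a_0+z$ of $G$, define

$$H^G_a(i)=\bar V\big(i-\kappa(2^h-1-z)\big)-\bar U(i-\kappa z).$$

**Lemma 4.** *For all $i$ and $a_0\le a<a_1$:*

*(a) each of $(\Delta H^G_a(i))^\pm$ is at most a point of $(1-\gamma/2)sP$ plus $s/\kappa$;*

*(b) $r[H^G_{a-1}](i)+\ell[H^G_a](i)\ge Y$ if $a>a_0$;*

*(c) $\ell[H^G_{a_0}](i)\ge B_{a_0}(is)$ and $r[H^G_{a_1-1}](i)\ge Y-B_{a_1}(is)$;*

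*(d) $H^G_a(i)=B_{a_0}(is)+O(\mu_G(is)+|G|)$.*

*The same holds for the plans defined from the eager itineraries.*

**Proof.** The positive and negative parts of $\Delta H^G_a$ are at most the corresponding increments of $\bar V$ and $\bar U$. Each such increment is at most an average of slot loads plus $s/\kappa$. This gives (a).

Put $F_z(i)=\bar V(i-\kappa(2^h-z))-\bar U(i-\kappa z)$. Summing the increments gives

$$\ell[H^G_{a_0+z}]\ge F_z,\qquad r[H^G_{a_0+z}]\ge Y-F_{z+1},$$

and (b) follows.

Up to $O(2^hs)$, the vector $F_0(i)-b(a_0+2^{h-1})$ counts the units whose itinerary is at $p_{a_0}$ at time $is$. Likewise, $F_{2^h}(i)-b(a_0+2^{h-1})$ counts those whose itinerary is not at $p_{a_1}$. By (2),

$$F_0(i)\ge B_{a_0}(is)+2^{h-1}b-O(2^hs),\qquad F_{2^h}(i)\le B_{a_1}(is)-2^{h-1}b+O(2^hs).$$

The choice of $\kappa$ now gives (c). Finally, $H^G_a=F_0+O(|G|)$. By (2), the units whose itinerary is at $p_{a_0}$ are those at or left of $p_{a_0}$ and at most $\mu_G$ others. This gives (d). □

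Let $G$ have positive level, and let $G'$ be its child containing basic segment $a$. Put $\delta^G_a=H^G_a-H^{G'}_a$. Applying (d) to both segments gives

$$\delta^G_a(i)=O(\mu_G(is)+|G|). \tag{4}$$

### 6.3 Blending the plans

Let $G$ have level $h\ge1$. A time $t$ is *marked* for $G$ in each of the following cases:

- (M1) $\mu_G(t)>D|G|$;
- (M2) $m2^h\le A$, and $t$ is a multiple of $m|G|$;
- (M3) $m2^h\le A$, and $G$ has an end $p_a$ with $a$ divisible by $m2^h$.

The *periods* of $G$ are the closed intervals between consecutive multiples of $\kappa D|G|$. We define functions $\lambda_G:\mathbb R\to[0,1]$ from the root downwards. Write $G^*$ for the parent of $G$, with $\lambda_{G^*}=0$ if $G$ is the root.

Put $\lambda_G=1$ at both ends of every period that contains a marked time or a time with $\lambda_{G^*}>0$. Put $\lambda_G=0$ at the remaining ends of periods, and interpolate linearly. For basic segments put $\lambda_G=1$. Thus $\lambda_G=1$ wherever $\lambda_{G^*}>0$.

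The *blended plan* of basic segment $a$ is

$$\tilde H_a(i)=\sum_{G\ni a}\big(\lambda_G-\lambda_{G^*}\big)(is)\,H^G_a(i)=H^{\rm root}_a(i)-\sum_{G\ni a,\ G\text{ not basic}}\big(1-\lambda_G(is)\big)\,\delta^G_a(i). \tag{5}$$

The first sum is a convex combination. The next lemma shows that the errors caused by its varying weights do not add up over the levels.

**Lemma 5.** *The plans $\tilde H_a$ are admissible, and their realizations satisfy (3). If $\lambda_G(is)=0$ for all $G$ that have $p_a$ in their interior, then during slot $i$ also*

$$\ell_a(t)\ge B_a(t)-O(s),\qquad r_{a-1}(t)\ge Y-B_a(t)-O(s). \tag{6}$$

**Proof.** Fix $i$. Let $\hat H_a$ be the plan obtained by freezing the weights in (5) at time $is$. We compare the two plans on the window $i-\kappa\le i'\le i+1$. We have

$$\tilde H_a(i')-\hat H_a(i')=\sum_G\big(\lambda_G(i's)-\lambda_G(is)\big)\,\delta^G_a(i').$$

The window is covered by two intervals on which all functions $\lambda_G$ are linear. If $\lambda_G$ is not constant on such an interval, then the functions of its descendants equal 1 there, and those of its ancestors equal 0. So at most two terms of the sum are nonzero.

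For such a term, the window meets a period of $G$ without marked times. By (M1) and (4), $\delta^G_a=O(D|G|)$ on the window. From one slot to the next, the term therefore changes by at most

$$\frac{s}{\kappa D|G|}\,O(D|G|)+\frac{2\sigma}{\kappa D|G|}\,O(s)=O(s/\kappa).$$

Hence $\Delta\tilde H_a=\Delta\hat H_a+O(s/\kappa)$ on the window, and $\tilde H_a(i)=\hat H_a(i)$. As $\gamma\kappa$ is large, Lemma 4(a) and convexity give admissibility. Moreover, the values of $\ell$ and $r$ at $i$ differ by $O(s)$ between the two plans.

It remains to apply concavity to the frozen plans. A segment with $p_a$ in its interior has the same weight on both sides of $p_a$, and Lemma 4(b) applies to it. The other segments end at $p_a$. They have the same total weight on both sides, and Lemma 4(c) applies to them. Together with Lemma 3, this gives (3) and (6). At the ends of the line we use $B_0\ge0$ and $B_A=Y$. □

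### 6.4 Restoring the reference moves

A *cell* consists of a basic segment $a$ and an interval $[\theta,\theta+M\sigma]\subseteq[0,T]$, where $\theta$ is a multiple of $M\sigma$. The cell is *good* if:

- the function $\lambda$ of the parent of $a$ is zero throughout the interval;
- $a+1$ is not divisible by $M$;
- no inner station of the segment is a reversing station.

In a good cell, $\lambda$ vanishes for all ancestors of $a$. By (M1), at most $2D\sigma$ reference units are inside the segment at any time.

**Lemma 6.** *All but a fraction $O(\varepsilon)$ of the cells are good.*

**Proof.** The last two conditions exclude a fraction of at most $1/M+R/A=O(\varepsilon)$.

If $\lambda_G(t)>0$, then $t$ is within two periods of a time that is marked for $G$ or has $\lambda_{G^*}>0$. Periods double from level to level. So a cell that violates the first condition has an ancestor $G$ with a marked time $t$ within $4\kappa D|G|$ of the cell's interval. The whole cell then lies in $G\times[t-2M|G|,\,t+2M|G|]$.

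At each level, (M2) and (M3) account for a fraction $O(M/m)$ of the cells. There are at most $\log_2n$ levels, so the total is $O(\varepsilon)$.

For (M1), move $t$ to the nearest point of $[0,T]$. This changes $\mu_G(t)$ by $O(s)$. Note that $D|G|<RN\le RT$. So for a constant $c>0$ depending on $K$ and $R$, the time $t$ lies in an interval $I\subseteq[0,T]$ of length $cD|G|$ on which $\mu_G>D|G|/2$.

From these rectangles $G\times I$, with $G$ taken open, choose a maximal disjoint family greedily by decreasing level. Integrating the number of units over time gives

$$\sum_{\text{chosen}}\tfrac12cD^2|G|^2\le RNT .$$

Every rectangle meets a chosen rectangle $G\times I$ of at least its own level, and its segment is then contained in $G$. The cells charged to it lie in $G$, within time $3M|G|$ of $I$. The total area of all these cells is therefore at most $\sum_{\text{chosen}}7M|G|^2=O(M/D^2)\Lambda T=O(\varepsilon)\Lambda T$. □

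**Lemma 7.** *In a good cell, the realization of $\tilde H_a$ can be changed, without changing its state at either end of the interval, so that:*

*(a) outside a fraction $O(\varepsilon)$ of the interval, all moves at inner stations are those of the reference circulation;*

*(b) $\ell_a\ge B_a-O(s)$ and $r_a\ge Y-B_{a+1}-O(s)$ throughout;*

*(c) at most $2D\sigma$ units are parked at inner stations.*

**Proof.** Let the interval be $[\theta,\theta']$, and put $\tau=\kappa D\sigma=\varepsilon M\sigma$. Put

$$t_1=\theta+3\tau,\quad t_2=\theta+4\tau,\quad t_3=\theta'-3\tau,\quad t_4=\theta'-2\tau,\quad t_5=\theta'-\tau .$$

Shift $t_2$ and $t_3$ slightly, so that no stop occurs at these times. We first construct a local schedule $Z$ that is eager before $t_1$, equal to the reference circulation on $[t_2,t_3]$, and lazy after $t_4$.

*From the eager itineraries to the reference.* We change the eager itineraries only for the excursions in progress at $t_2$. There are at most $2D\sigma$ of these. The *target* of such a unit is the station where it is parked at $t_2$. If it is on a run at $t_2$, its target is the station where that run last stopped.

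Suppose that the excursion began at or after $t_1$. Then the unit takes the run on which it entered in the reference. If the reference still has it on that run at $t_2$, it stays on board. Otherwise it is set down at its target. The load of the run is still part of its first reference composition in the segment. A unit cannot overtake the run on which it entered. So it reaches its target before $t_2$, and before the stop at which another run needs it there.

Suppose that the excursion began before $t_1$. By time $t_1+2\sigma$, the eager itinerary has the unit at one of the ends. From there, an otherwise empty run entering during $[t_1+2\sigma,\,t_2-2\sigma]$ takes it to its target. By Lemma 2, there are at least $\gamma(\tau-5\sigma)\ge2D\sigma$ runs with an empty eager load in each direction. This suffices, since each changed excursion occupies one run.

At its entry portal, each run is ordered so that units that are set down earlier are further to the rear. Consider a run that is inside the segment at $t_2$. No inner station is a reversing station, so its reference composition is $wv$, where $w$ consists of the units that have been on board since the entry. We load $w$ at the front, in its reference order. At its last stop before $t_2$, the run sets down its remaining other units and couples $v$, which is waiting there. If that stop is the entry portal, then the load is just $w$ and $v$ is empty. So all moves are feasible, and the state at $t_2$ is that of the reference.

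*From the reference to the lazy itineraries.* Reversing time and mirroring all words maps feasible moves to feasible moves, and it interchanges eager and lazy itineraries. The same construction therefore leads from the reference state at $t_3$ to the lazy itineraries at $t_4$.

The accounts of $Z$ count the units at the two ends, plus $b(a+\frac12)$ on the left and $b(A-a-\frac12)$ on the right. Outside its excursions, every unit is at the end prescribed by (2). So $Z$ satisfies (a), (b) and (c).

*Joining $Z$ to the realization.* Let $H^{\rm lazy}$ and $H^{\rm eager}$ be the two plans of the basic segment itself. Inside the cell $\tilde H_a=H^{\rm lazy}$. By Lemma 4(d), the two plans differ there by $O(D\sigma)$.

Let $H'$ equal $\tilde H_a$ until $\theta+\tau$, and let it pass to $H^{\rm eager}$ with linear weights during $[\theta+\tau,\theta+2\tau]$. The estimate in Lemma 5, with $|G|=\sigma$, shows that $H'$ is admissible and that its realization satisfies (b).

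Runs entering before $t_1$ follow the realization of $H'$. Runs entering during $[t_1,t_5)$ follow $Z$. Later runs follow the realization of $\tilde H_a$. Only through runs of $Z$ have been replaced, so the inner stations are not affected.

At $t_1$ and at $t_5$, the balance of $Z$ differs by $O(s)$ from that of the adjoining realization. We put $O(s)$ single units on empty lazy runs entering during $[t_4,t_5)$, so that the balance at $t_5$ is exactly $\lfloor\tilde H_a(t_5/s)\rfloor$. From time $t_5+2\sigma$ on, the state then equals that of the original realization.

Finally, consider the through runs under way near $t_1$ or $t_5$. Over any $2\kappa$ or fewer consecutive slots, the realization sends in each direction at most the eager or lazy load, respectively, plus $O(s)$. Hence, from $t_1$ on, both accounts are at least those of $Z$ minus $O(s)$. This proves (b). □

Apply Lemma 7 to all good cells. If neither side of a portal is in a good cell, then (3) holds by Lemma 5. Otherwise $\lambda_G=0$ for all $G$ that have this portal in their interior. Each side then satisfies its inequality in (6), by Lemma 5 or Lemma 7, and (3) follows again. We thus obtain a circulation $X$ for the fleet $y$.

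The portals have $O(AT)=O(\varepsilon n)$ stops. Each basic segment has $O(\sigma/\omega)$ stops per cycle. By Lemmas 6 and 7, $X$ differs from the reference circulation at $O(\varepsilon n)$ stops. Its cost is therefore $\mathrm{OPT}+O(\varepsilon n)$.

### 6.5 Listing the traces

**Lemma 8.** *The trace of $X$ on any block can be computed in polynomial time from the instance and $O_\varepsilon(\log n)$ additional bits.*

**Proof.** Let the block have a segment $Q$ of level $q$ and the interval $[\theta,\theta')$. A trip in the trace is either under way at $\theta$ or $\theta'$, or lies in the basic segment just left of an end of $Q$. Such a basic segment has no good cells. So the changes of Lemma 7 do not affect the trace.

By Lemma 3, the trace is determined by the values $\tilde H_a(i)$ at the following *relevant* pairs $(a,i)$:

- $a$ lies in $Q$ or just left of it, and $is$ is within $3\sigma$ of $\theta$ or $\theta'$;
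- $a$ lies just left of an end of $Q$, and $is\in[\theta-3\sigma,\theta'+3\sigma]$.

We use the second expression in (5). Let $G\ni a$ have level $h\ge1$ with $m2^h\le2^q$. For pairs of the first kind, $\theta$ and $\theta'$ are marked by (M2), and they are ends of periods. For pairs of the second kind, (M3) applies. In both cases $\lambda_G(is)=1$, so $G$ contributes nothing.

At each remaining level $h$, the relevant pairs meet $O(2^{q-h}+1)$ combinations of a segment $G$ and one of its periods. The total is $O(m+\log A)=O_\varepsilon(\log n)$. It suffices to describe each combination by $O_\varepsilon(1)$ bits.

First record the values of $\lambda_G$ at the two ends of the period. If both are 1, nothing more is needed. Otherwise $\mu_G\le D|G|$ throughout the period. For all $a$ in $G$, the sequence $\delta^G_a$ on this period is then determined by the following data.

- The increments of $\bar U$ and $\bar V$ between consecutive nodes, for $G$ and its two children, on the period extended backwards by $|G|$. There are $O(\kappa^2D)$ increments, each of size $O(2^hs)$.
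- For each child, the difference between the values of $\bar V-\bar U$ for $G$ and for that child at the start of the period. This time is a node of both. By (4), the difference has size $O(D|G|)$.

All these numbers are multiples of $2^{h-1}s/\kappa$. Hence they take $O_\varepsilon(1)$ bits together.

The plans of the root have size $O(\Lambda)$, by Lemma 4(d) and (R2). They are described in the same way, by their increments and one value of $\bar V-\bar U$. □

**Proof of Theorem 3.** For each block, enumerate all bit strings of the length given by Lemma 8, and list the valid traces that they produce. This takes polynomial time. The circulation $X$ has the required cost, and its traces are in the lists. By Lemma 7(c), it satisfies the bound on parked units. □

## 7 Conclusions and further research

On a regular line with bounded train length, a given fleet can be circulated nearly optimally in polynomial time, for any numbers of trains and stations. The order of the units is respected, and no additional units or longer trains are needed. The restriction on the network matters: for general networks of lines there is no such scheme unless P = NP.

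The degree of the polynomial grows rapidly with $1/\varepsilon$, so the scheme does not compete with Integer Programming on a line of today's size. We do not know whether the degree can be made independent of $\varepsilon$.

The proof uses cancellations and complete exchanges of a composition at a small fraction of the stops. It does not cover the case in which these are forbidden outright, and Corollary 2 accordingly leaves $\varepsilon n$ exceptions. It also remains open whether Theorem 1 extends to unbounded train lengths, or to networks whose tracks form a tree or a planar graph.
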